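# Forecasting Consistently in Non-Stationary MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent can prepare for a changing environment by fitting a curve to importance sampling estimates of a policy's past performance and extrapolating it. Chandak et al. (2020a) introduced two such forecasts, NIS and NWIS. They proved that both converge almost surely when the environment is stationary, episodes are independent, importance ratios are bounded, and the time features are bounded and well conditioned. We determine when these forecasts converge if each behavior policy may depend on all earlier data and performance may follow any trend in the span of the features. For bounded ratios and an arbitrary basis, each forecast is consistent on every problem *if and only if* the leverages $\ell_k$ of the basis satisfy $\sum_k e^{-\varepsilon/\ell_k}<\infty$ for all $\varepsilon>0$. For regular bases, which include polynomials, we show that the ratios may grow like $o(k/\log\log k)$, and that this threshold is sharp for both forecasts. We also prove a law of the iterated logarithm that gives the exact rate of convergence.

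## 1 Introduction

Consider a recommender system whose users' interests follow seasonal cycles. To choose tomorrow's policy, it can estimate how each candidate would have performed on earlier days, regress these estimates on features of time, and select the best forecast. This is the Prognosticator algorithm of Chandak et al. (2020a). Its forecasts are the non-stationary importance sampling (NIS) estimator and a weighted variant (NWIS).

The existing consistency theorems do not cover this system. Its episodes are dependent, because each policy is computed from earlier data. Its environment changes, and it may explore less as it learns. Chandak et al. expected independence to be unnecessary but left this open. We ask a broader question: *for exactly which bases and exploration schedules do these forecasts converge, and how fast?*

**Advantages:** Our results allow data-dependent behavior policies and non-stationary performance throughout. In addition:

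- (a) For bounded ratios, all regularity conditions on the basis are replaced by one condition that is necessary and sufficient (Theorem 2).
- (b) Exploration may vanish (Theorem 1), up to a sharp threshold for regular bases (Theorem 3).
- (c) The almost sure rate is identified, with its exact constant when the noise variance converges (Theorem 4).

**Limitations:** (a) The trend must lie in the span of the basis. (b) As in the original theorems, the basis is one fixed function of time, so Fourier features that are rescaled after every episode are not covered. (c) For irregular bases with vanishing exploration, we prove only a sufficient condition.

## 2 Notation

Let $\mathcal M_1,\mathcal M_2,\dots$ be a fixed sequence of MDPs with time steps $0,\dots,T$, discount $\gamma\in[0,1]$, and rewards bounded in absolute value by $R_{\max}$. Let $J_i(\pi)$ be the expected return of a policy $\pi$ in $\mathcal M_i$.

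Let $\mathcal F_{i-1}$ contain everything known before episode $i$. That episode is generated in $\mathcal M_i$ by an $\mathcal F_{i-1}$-measurable behavior policy $\beta_i$, with respect to which $\pi$ is absolutely continuous. Define
$$\rho_i(0,t)=\prod_{l=0}^t\frac{\pi(A_i^l|S_i^l)}{\beta_i(A_i^l|S_i^l)},\qquad \rho_i=\rho_i(0,T),$$
$$G_i=\sum_{t=0}^T\gamma^tR_i^t,\qquad \hat J_i(\pi)=\sum_{t=0}^T\rho_i(0,t)\gamma^tR_i^t .$$

The basis assigns a deterministic vector $x_i=\phi(i)^\top\in\mathbb R^d$ to episode $i$. One coordinate is the constant $1$, and $V_k=\sum_{i\le k}x_ix_i^\top$ is invertible for all $k\ge k_0$. Fix an integer $\delta\ge1$. The two forecasts of $J_{k+\delta}(\pi)$ are
$$\mathrm{NIS}_k=x_{k+\delta}^\top V_k^{-1}\sum_{i\le k}x_i\hat J_i(\pi),\qquad 
\mathrm{NWIS}_k=x_{k+\delta}^\top\Big(\sum_{i\le k}\rho_ix_ix_i^\top\Big)^{-1}\sum_{i\le k}\rho_ix_iG_i .$$
We set $\mathrm{NWIS}_k=0$ if its matrix is singular.

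For $k\ge k_0$, let
$$\ell_k=x_k^\top V_k^{-1}x_k,\qquad \zeta_{k,i}=x_{k+\delta}^\top V_k^{-1}x_i,\qquad h_k=\sum_{i\le k}\zeta_{k,i}^2,\qquad L_k=\log\frac{\det V_k}{\det V_{k_0}} .$$
Here $\ell_k$ is the *leverage* of the newest episode, and $\zeta_{k,i}$ is the weight that NIS gives to episode $i$. We write $|y|$ for the Euclidean norm and $\|y\|_M^2=y^\top My$.

## 3 Problem Statement

**Assumption 1 (Trend).** There is a $w^*\in\mathbb R^d$ with $J_i(\pi)=x_i^\top w^*$ for all $i$.

This holds for every basis when the environment is stationary.

**Assumption 2 (Exploration).** There is a deterministic nondecreasing *schedule* $C_i\ge1$ with $\rho_i(0,t)\le C_i$ for all $i$ and $t$. Moreover, for some $c\in(0,1]$ and all $k\ge k_0$,
$$W_k:=\sum_{i\le k}C_ix_ix_i^\top\succeq c\,C_kV_k .$$

For a constant schedule, the second requirement holds for every basis with $c=1$.

**Assumption 3 (Invertibility, for NWIS only).** Either all $\rho_i$ are almost surely positive, or $\lambda_{\min}(V_k)\to\infty$.

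The hypotheses of Chandak et al. (2020a) imply all three assumptions, with a constant schedule.

**Problem Statement.** Given a basis and a schedule, an *instance* is a sequence of MDPs, a target policy, and a rule for choosing behavior policies that together satisfy these assumptions. A forecast is *consistent* on an instance if its difference from $J_{k+\delta}(\pi)$ tends to zero almost surely. We seek the bases and schedules for which this holds on every instance.

## 4 Related Work

The closest work is Chandak et al. (2020a), whose Theorems 3 and 4 we strengthen. Chandak et al. (2020b) use a version of Assumption 1 and prove asymptotic coverage of bootstrap intervals around NIS, for independent episodes and a Fourier basis. Liu et al. (2023) reuse old data through a different, regression-assisted estimator. Hadad et al. (2021) and Bibaut et al. (2021) allow adaptive data collection with decaying exploration, in stationary problems.

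Some special cases are classical. The theorem of Lai, Robbins and Wei (1979) on least-squares coefficients already gives consistency of NIS under adaptive data collection, if features and ratios are bounded and $\lambda_{\min}(V_k)\to\infty$. Our leverage condition has the form of Hill's (1951) sufficient condition for summability methods. For NIS with bounded ratios, its sufficiency follows from Azuma's inequality. Hill's condition is not necessary for general weighted sums. The new content of Theorem 2 is that it is necessary for every least-squares forecast, and that it also suffices for NWIS, whose Gram matrix is random.

Exponential series over blocks, and the scale $k/\log\log k$, go back to Prokhorov (1959) for averages of independent variables. Buldygin and Solntsev (1987) characterize matrix-normalized strong laws through families of subsequences, and Buldygin and Koval (2001) treat martingales. Lemma 3 is a quantitative form of their blocking idea.

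Iterated-logarithm laws for regression and for matrix-normalized sums were proved by Lai and Wei (1982) and Koval' (2002). Whitehouse et al. (2023) give upper bounds for adaptive designs that involve a condition number. Our upper bound belongs to this line of work. We are not aware of an earlier matching lower bound along the moving direction $x_{k+\delta}$ for arbitrary bases.

## 5 Characterizing Consistency

Let $g_k=C_k\ell_k$. The $j$-th *epoch* is the set of $k\ge k_0$ with $\lfloor L_k\rfloor=j$. Let $\Gamma_j$ be the largest $g_k$ in that epoch. Empty epochs are ignored. Our condition depends only on the basis and the schedule:
$$\sum_j e^{-\varepsilon/\Gamma_j}<\infty\quad\text{for every }\varepsilon>0. \tag{P}$$

**Theorem 1 (Consistent NIS and NWIS).** *If (P) holds, then NIS and NWIS are consistent on every instance.*

**Theorem 2 (Admissible bases).** *For any basis and any constant schedule, the following are equivalent.*

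1. *$\sum_k e^{-\varepsilon/\ell_k}<\infty$ for every $\varepsilon>0$.*
2. *NIS is consistent on every instance.*
3. *NWIS is consistent on every instance.*
4. *NIS is consistent on some instance in which $\operatorname{Var}(\hat J_i(\pi)\mid\mathcal F_{i-1})$ is bounded below by a positive constant.*

**Property 1 (Bounded bases).** *Every bounded basis satisfies statement 1.*

*Proof.* See Appendix A.2 and A.3. ∎

The original consistency theorems therefore hold without independence, and also without the conditioning (Grenander) hypotheses used in their proofs.

For unbounded bases the criterion can fail. Take $\phi(k)=[f(k),1]$ with $f(k)=\exp(k/\log^a(k+1))$ and $a>0$. Since $\sum_{i\le k}f(i)^r\sim f(k)^r(\log k)^a/r$ for $r=1,2$, we get $\ell_k\sim2/(\log k)^a$. The mean squared error of NIS vanishes for every $a$, but consistency on every instance holds exactly when $a>1$.

## 6 Reducing Exploration

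Call a basis *regular* if, for some $c_0>0$ and all large $k$,
$$\ell_k\le \frac1{c_0k}\qquad\text{and}\qquad V_k-V_{\lfloor k/2\rfloor}\succeq c_0V_k .$$
A bounded basis is regular if $V_k/k$ has a positive definite limit. Polynomial bases are also regular, as one sees by rescaling time by $1/k$ and taking limits of Riemann sums.

**Theorem 3 (Exploration threshold).** *Let the basis be regular, and let $C_k\ge1$ be nondecreasing with $C_k/k$ nonincreasing. Then the matrix requirement of Assumption 2 holds, and NIS is consistent on every instance if and only if*
$$C_k=o(k/\log\log k).$$
*The same equivalence holds for NWIS.*

This gives a guarantee for an agent that optimizes its own forecasts.

**Corollary 1 (Vanishing regret).** *Let the state set and the action set $\mathcal A$ be finite, let the basis be regular, and let Assumption 1 hold for every policy. Let $\pi_k$ maximize the NIS forecast for episode $k$, with $\delta=1$. At each step, let $\beta_k$ act uniformly at random with probability $k^{-a/(T+1)}$, where $0<a<1$, and follow $\pi_k$ otherwise. Then $\max_\pi J_k(\pi)-J_k(\beta_k)\to0$ almost surely.*

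*Proof.* See Appendix A.3. ∎

## 7 Understanding the Rate of Convergence

Each forecast has its own noise:
$$\xi_i=\hat J_i(\pi)-J_i(\pi)\ \text{ for NIS},\qquad \xi_i=\rho_i\,(G_i-J_i(\pi))\ \text{ for NWIS}. \tag{1}$$
Let $\sigma_i^2=\mathbb E[\xi_i^2\mid\mathcal F_{i-1}]$. Let $\sigma_-^2$ and $\sigma_+^2$ be the lower and upper limits of $\sigma_i^2/C_i$, which may be random. Let $v_k=\sum_{i\le k}C_i\zeta_{k,i}^2$.

**Theorem 4 (Exact rate).** *Under (P), on every instance, the error $\mathrm{err}_k$ of either forecast satisfies*
$$\sigma_-\le\limsup_{k\to\infty}\frac{|\mathrm{err}_k|}{\sqrt{2v_k\log L_k}}\le\sigma_+\qquad\text{almost surely}.$$
*In particular, if the schedule is constant and $\sigma_i\to\sigma$, then for every basis admitted by Theorem 2,*
$$\limsup_{k\to\infty}\frac{|\mathrm{err}_k|}{\sqrt{2h_k\log\log\det V_k}}=\sigma\qquad\text{almost surely}.$$

*Proof.* See Appendix A.4. ∎

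The lower bounds in Theorems 2 and 4 have a common source. A general sequence of weighted sums can keep reusing the same noise, but a least-squares forecast cannot. Whenever a fixed amount of leverage accumulates, some forecast in that stretch draws nearly all its variance from that stretch (Lemma 1). Each stretch thus gives a fresh chance of a large error.

## 8 Conclusion

For bounded importance ratios, the leverages alone decide whether NIS and NWIS are consistent, however the behavior policies are chosen. For regular bases, the ratios may grow at any rate $o(k/\log\log k)$. It remains open to find an exact criterion for irregular bases with vanishing exploration, and to treat trends that the basis only approximates.

---

# Supplementary Material

## A Proofs for the NIS and NWIS Forecasts

We use two standard martingale results.

- **Freedman's inequality** (Freedman, 1975). Suppose a martingale starts at $0$, has increments bounded by $b$, and has conditional variances summing to at most $v$. Then it ever reaches $t>0$ with probability at most $\exp(-t^2/(2v+2bt))$.
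- **Lévy's Borel–Cantelli lemma.** Adapted events almost surely occur infinitely often on the set where their conditional probabilities given the past have infinite sum.

Let $B=\max\{1,2(T+1)R_{\max}\}$. A *noise sequence* is a martingale difference sequence with $|\xi_i|\le BC_i$ and $\sigma_i^2\le B^2C_i$. Each $\rho_i(0,t)$ has conditional mean $1$, and hence conditional second moment at most $C_i$. Both sequences in (1) are therefore noise sequences.

For any noise sequence, put
$$U_k=\sum_{i\le k}x_i\xi_i,\qquad Z_k=\sum_{i\le k}\zeta_{k,i}\xi_i,\qquad N_k=\|U_k\|_{W_k^{-1}} .$$
By Assumption 1, the NIS error equals $Z_k$ for the NIS noise. In particular, NIS remains unbiased. For a set $I$ of indices, write $g(I)=\sup_{i\in I}g_i$.

### A.1 Finite Sample Properties

We have $h_k=\|x_{k+\delta}\|^2_{V_k^{-1}}$, $v_k=\|V_k^{-1}x_{k+\delta}\|_{W_k}^2$, and $cC_kV_k\preceq W_k\preceq C_kV_k$. With Cauchy–Schwarz, these give
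$$cC_kh_k\le v_k\le C_kh_k,\qquad h_k\le v_k,\qquad |Z_k|\le\sqrt{v_k}\,N_k. \tag{2}$$
For $k_0\le i\le k$, the inequality $W_k\succeq cC_iV_i$ gives
$$C_i\|x_i\|^2_{W_k^{-1}}\le \ell_i/c,\qquad C_i|\zeta_{k,i}|\le\sqrt{v_kg_i/c}. \tag{3}$$

The constant feature and Cauchy–Schwarz give the first two bounds below. The third follows from $V_{k+\delta}\succeq V_k+x_{k+\delta}x_{k+\delta}^\top$ and the Sherman–Morrison formula:
$$\ell_k\ge1/k,\qquad h_k\ge1/k,\qquad \ell_{k+\delta}\le h_k/(1+h_k). \tag{4}$$

Finally, $\det V_{k-1}=(1-\ell_k)\det V_k$, and all eigenvalues of $V_k^{-1}V_n$ are at least $1$ when $n\ge k$. Hence
$$L_k-L_{k-1}=-\log(1-\ell_k)\ge\ell_k,\qquad V_n\preceq e^{L_n-L_k}V_k. \tag{5}$$
Thus $L_k\to\infty$, and epochs are finite intervals. Condition (P) forces $g_k\to0$, and so $\ell_k\to0$.

**Lemma 1 (Forgetting).** *Let $m\ge k_0$ and $\eta>0$. Let $I\subset[m,\infty)$ be a finite set with $\sum_{k\in I}\ell_{k+\delta}\ge\delta d/\eta$. Then some $k\in I$ satisfies*
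$$\sum_{i\le m}C_i\zeta_{k,i}^2\le\eta v_k. \tag{6}$$

*Proof.* Let $f_k=h_k^{-1}\sum_{i\le m}\zeta_{k,i}^2$. By the Sherman–Morrison formula,
$$V_k^{-1}-V_{k+\delta}^{-1}\succeq \frac{V_k^{-1}x_{k+\delta}x_{k+\delta}^\top V_k^{-1}}{1+h_k}.$$
Together with (4), this gives
$$\sum_{k\ge m}\ell_{k+\delta}f_k\le\sum_{k\ge m}\operatorname{tr}\big(V_m(V_k^{-1}-V_{k+\delta}^{-1})\big)\le\delta d .$$
So $f_k\le\eta$ for some $k\in I$. Weighting by the nondecreasing $C_i$ cannot increase the share of the indices $i\le m$, which proves (6). ∎

The next proof is a Cramér-type change of measure.

**Lemma 2 (Fresh deviations).** *Let a noise sequence satisfy $\sigma_i^2\ge s^2C_i$ for a constant $s>0$, and let $0<\eta\le1/2$. There are $t_0,\kappa>0$, depending only on $s,\eta,B,c$, with the following property. If $k>m\ge k_0$ satisfy (6), $t\ge t_0$, and $t^2g((m,k])\le\kappa$, then*
$$\Pr\big(|Z_k|\ge(1-\eta)st\sqrt{v_k}\ \big|\ \mathcal F_m\big)\ge e^{-(1+\eta)t^2/2}.$$

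*Proof.* Condition on $\mathcal F_m$. Let $\chi\in\{\pm1\}$ be the sign of $\sum_{i\le m}\zeta_{k,i}\xi_i$. All remaining sums and products run over $m<i\le k$. Put
$$v'=\sum C_i\zeta_{k,i}^2\ge(1-\eta)v_k,\qquad z_i=\frac{\chi\, t s\,C_i\zeta_{k,i}}{\sigma_i^2\sqrt{v'}}\,\xi_i .$$
By (3), $|z_i|\le(B/s)\sqrt{2\kappa/c}$. Choose $\kappa$ so that this is at most $\eta/4$. Also, $\sum\mathbb E[z_i^2\mid\mathcal F_{i-1}]\le t^2$.

Let $\mathbb Q$ be the probability measure with density $\prod(1+z_i)$. Consider two sums under $\mathbb Q$.

- The increments of $X=\chi\sum\zeta_{k,i}\xi_i$ have conditional means summing to $st\sqrt{v'}$. Their conditional variances sum to at most $2B^2v_k$.
- The increments of $Y=\sum\log(1+z_i)$ have conditional means summing to at most $(1+\eta/2)t^2/2$. Their conditional variances sum to at most $8t^2$. Here we used $(1+z)\log(1+z)\le z+(1+\eta/2)z^2/2$ and $|\log(1+z)|\le2|z|$ for $|z|\le\eta/4$.

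Since $\sqrt{1-\eta}>1-\eta$, Chebyshev's inequality shows that, for $t_0$ large enough, the event
$$\{X\ge(1-\eta)st\sqrt{v_k},\ \ Y\le(1+\eta)t^2/2-\log2\}$$
has $\mathbb Q$-probability at least $1/2$. Integrating $e^{-Y}$ over it bounds its original probability below by $e^{-(1+\eta)t^2/2}$. Finally, $|Z_k|\ge X$ by the choice of $\chi$. ∎

**Lemma 3 (Blocking).** *Let $\|\cdot\|_k$ be Euclidean norms on a $p$-dimensional space that are nonincreasing in $k$ and vary by a factor of at most $3$ within each epoch. Put $K_p=2(3^p-1)$. Every finite interval $I\subset[k_0,\infty)$ has a family $\mathcal I$ of subintervals such that each epoch meets at most $K_p$ of them and, for all vectors $y_i$,*
$$\max_{k\in I}\Big\|\sum_{i\in I,\,i\le k}y_i\Big\|_k\le K_p\Delta,\qquad\text{where}\quad\Delta=\max_{I'\in\mathcal I}\max_{k\in I'}\Big\|\sum_{i\in I',\,i\le k}y_i\Big\|_{\max I'} .$$

*Proof.* We use induction on $p$. For $p=0$, take the empty family.

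Let $t_1=\min I$. Let $t_{r+1}$ be the first $k\in I$ such that $\|y\|_k\le\frac12\|y\|_{t_r}$ for all $y$. These points cut $I$ into blocks $I_r$ starting at $t_r$. An epoch contains at most two of the points, because $4>3$. It therefore meets at most three blocks.

Fix a block $I_r$ with last element $n$. There is a $u\ne0$ with $\|u\|_{t_r}\le2\|u\|_n$. Let $\Pi$ be the $\|\cdot\|_n$-orthogonal projection onto the complement of $u$. For $k\in I_r$ we have $\|y-\Pi y\|_k\le2\|y\|_n$, and hence
$$\|y\|_k\le2\|y\|_n+\|\Pi y\|_k,\qquad\|\Pi y\|_k\le3\|y\|_k .$$

Let $\mathcal I$ consist of all blocks, together with the family that induction supplies on each block for the range of its $\Pi$. Each epoch meets at most $3(1+K_{p-1})\le K_p$ members.

For $k\in I_r$, the partial sum within $I_r$ has $\|\cdot\|_k$-norm at most $(2+3K_{p-1})\Delta$. An earlier block $I_{r'}$ contributes at most $2^{-(r-r'-1)}\Delta$. The total is at most $(4+3K_{p-1})\Delta=K_p\Delta$. ∎

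### A.2 Large Sample Properties

**Lemma 4 (Upper envelope).** *Assume (P). Let $w_j>0$ be deterministic with $\sum_je^{-w_j}<\infty$. Then every noise sequence satisfies*
$$\limsup_k \frac{N_k}{\sqrt{2w_{\lfloor L_k\rfloor}}}\le\sigma_+\qquad\text{almost surely}.$$

*Proof.* Fix a rational $s>0$ and replace $\xi_i$ by $\xi_i\mathbf 1\{\sigma_i^2\le s^2C_i\}$. On $\{\sigma_+<s\}$ this changes finitely many terms. Such a change alters $N_k$ by $O(1)$, which is negligible because $w_j\to\infty$. It is therefore enough to prove the bound $s$ when $\sigma_i^2\le s^2C_i$ always holds.

*A bound on one cell.* Fix $\eta\in(0,1/2)$ and an integer $q\ge1/(c\eta)$. Split each epoch into at most $q$ nonempty *cells* according to the value of $\lfloor qL_k\rfloor$. If $k$ lies in a cell $E$ with last element $n$, then (3) and (5) give
$$W_n-W_k\preceq\Big(\sum_{k<i\le n}\ell_i/c\Big)W_n\preceq\eta W_n .$$

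Choose a finite set $\mathcal N$ of unit vectors with $\max_{u\in\mathcal N}u^\top y\ge(1-\eta)|y|$ for all $y$. For a deterministic set $I\subset[k_0,\infty)$, let $U_k^I=\sum_{i\in I,\,i\le k}x_i\xi_i$. Up to time $n$, the martingale $u^\top W_n^{-1/2}U^I_k$ has total conditional variance at most $s^2$. By (3), its increments are at most $B\sqrt{g(I)/c}$. Freedman's inequality gives
$$\Pr\Big(\max_{k\in E}\|U_k^I\|_{W_k^{-1}}>\frac{t}{(1-\eta)^2}\Big)\le|\mathcal N|\exp\Big(-\frac{t^2}{2s^2+2Bt\sqrt{g(I)/c}}\Big). \tag{7}$$

*Sorting the cells.* List the cells as $E_1,E_2,\dots$ in nonincreasing order of $g(E_r)$. By (P), $re^{-\varepsilon/g(E_r)}$ is bounded in $r$ for every $\varepsilon>0$. Hence $g(E_r)\log r\to0$.

For $p\ge0$, let $I_p$ be the union of the cells with $2^p\le\log r<2^{p+1}$, and let $I_{\ge p}=\bigcup_{p'\ge p}I_{p'}$. Then $g(I_{\ge p})=o(2^{-p})$. Only finitely many indices lie outside $I_{\ge0}$.

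Because $W_k^{-1}$ is nonincreasing, $\sup_k\|U_k^{I_p}\|_{W_k^{-1}}$ is attained in $I_p$. Apply (7) with $t=3s2^{p/2}$ to each of the at most $\exp(2^{p+1})$ cells of $I_p$. The total failure probability is at most $|\mathcal N|\exp(-(5/2-o(1))2^p)$, which is summable. So almost surely, for all large $p$,
$$\sup_k\|U_k^{I_p}\|_{W_k^{-1}}\le12s\,2^{p/2}. \tag{8}$$

*Combining the bounds.* For large $j$, choose $p_j$ with $2^{p_j}\le\eta^2w_j<2^{p_j+1}$. Apply (7) to the cells of epoch $j$, with $I=I_{\ge p_j}$ and $t=s\sqrt{2(1+\eta)w_j}$. Since $t\sqrt{g(I)}\to0$, the failure probability is eventually at most $q|\mathcal N|e^{-w_j}$, which is summable.

Add the bounds (8) for $p<p_j$. Almost surely, for all large $j$ and all $k$ in epoch $j$,
$$N_k\le\frac{s\sqrt{2(1+\eta)w_j}}{(1-\eta)^2}+30s\eta\sqrt{w_j}+O(1).$$
Letting $\eta\to0$ along a sequence finishes the proof. ∎

**Lemma 5 (Linearizing NWIS).** *Assume (P) and Assumption 3, and use the NWIS noise. Almost surely, the weighted Gram matrix is eventually invertible, and for every $\eta>0$,*
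$$|\mathrm{NWIS}_k-J_{k+\delta}(\pi)-Z_k|\le\sqrt{v_k}\,\big(\eta N_k+O(1)\big).$$
*The $O(1)$ term may depend on $\eta$ and on the sample path.*

*Proof.* Define
$$D_{k,m}=V_k^{-1/2}\sum_{i\le m}(\rho_i-1)x_ix_i^\top V_k^{-1/2},\qquad D_k=D_{k,k},\qquad\Delta_m=\sup_{k>m}\|D_k-D_{k,m}\|_F .$$

*Step 1: $\Delta_m\to0$ in probability.* On the space of $d\times d$ matrices, of dimension $p=d^2$, use the norms $\|M\|_k=\|V_k^{-1/2}MV_k^{-1/2}\|_F$. By (5), they satisfy the hypotheses of Lemma 3.

Let $I'$ be an interval with last element $n$. Consider any coordinate, in a $\|\cdot\|_n$-orthonormal basis, of the partial sums of $(\rho_i-1)x_ix_i^\top$ over $I'$. Its increments are at most $C_ix_i^\top V_n^{-1}x_i\le g(I')$. Its conditional variances sum to at most
$$\sum_{i\in I'}C_i(x_i^\top V_n^{-1}x_i)^2\le d\,g(I').$$
By Freedman's inequality, these partial sums exceed $\eta$ in $\|\cdot\|_n$ with probability at most $2pe^{-a/g(I')}$, where $a>0$ depends only on $\eta$ and $d$.

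Apply Lemma 3 on $(m,m']$. Charge each interval of the family to an epoch in which its $g(I')$ is attained, and let $m'\to\infty$. This gives
$$\Pr(\Delta_m>K_p\eta)\le2pK_p\sum_{j\ge\lfloor L_m\rfloor}e^{-a/\Gamma_j}\longrightarrow0 .$$
Fix a subsequence of $m$ along which $\Delta_m\to0$ almost surely.

*Step 2: invertibility.* The decreasing matrices $V_k^{-1}$ have a limit $P\succeq0$. Put $z_i=P^{1/2}x_i$, so that $\sum_iz_iz_i^\top\preceq\mathbf I$. For fixed $m$, $D_{k,m}\to\sum_{i\le m}(\rho_i-1)z_iz_i^\top$. Step 1 therefore shows that, almost surely,
$$\mathbf I+D_k\longrightarrow\Big(\mathbf I-\sum_iz_iz_i^\top\Big)+\sum_i\rho_iz_iz_i^\top .$$

If $\lambda_{\min}(V_k)\to\infty$, the limit is $\mathbf I$. If all $\rho_i>0$, a null vector of the limit is orthogonal to every $z_i$, and is therefore zero. In both cases $(\mathbf I+D_k)^{-1}$ eventually exists and is bounded. The weighted Gram matrix equals $V_k^{1/2}(\mathbf I+D_k)V_k^{1/2}$, so it is eventually invertible.

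*Step 3: fixed directions.* Fix $x\in\mathbb R^d$. We claim that, almost surely,
$$|x^\top V_k^{-1}U_k|/\sqrt{C_k}\le o(1)N_k+O(1). \tag{9}$$
We use twice that $0\preceq M\preceq V_k^{-1}$ implies $MV_kM\preceq M$.

With $M=V_k^{-1}-P$, which tends to zero,
$$|x^\top MU_k|\le\sqrt{x^\top Mx}\ \|U_k\|_{V_k^{-1}}\le o(1)\sqrt{C_k}\,N_k .$$

With $M=P$, we get $\sum_i(x^\top Px_i)^2\le x^\top Px$. The martingale $\sum_i x^\top Px_i\,\xi_i/\sqrt{C_i}$ is thus bounded in $L^2$ and converges. Summation by parts gives $x^\top PU_k=O(\sqrt{C_k})$. This proves (9).

*Step 4: the remainder.* Let $y_k=(C_kV_k)^{-1/2}U_k$, so that $|y_k|\le N_k$. By Assumption 1,
$$\mathrm{NWIS}_k-J_{k+\delta}(\pi)-Z_k=-\sqrt{C_k}\;x_{k+\delta}^\top V_k^{-1/2}(\mathbf I+D_k)^{-1}D_ky_k .$$
By (2) and Step 2, this is $O(\sqrt{v_k}\,|D_ky_k|)$. Applying (9) to $x_1,\dots,x_m$ gives
$$|D_ky_k|\le\Delta_mN_k+|D_{k,m}y_k|\le(\Delta_m+o(1))N_k+O(1).$$
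Taking $m$ large in the subsequence completes the proof. ∎

**Proof of Theorem 1.** Since $\ell_k\to0$, (5) gives $L_{k+\delta}-L_k\to0$, and so $h_k\le2\ell_{k+\delta}$ for large $k$. For large $k$ in epoch $j$, it follows that
$$v_k\le2g_{k+\delta}\le2\max(\Gamma_j,\Gamma_{j+1}).$$

By (P), Lemma 4 applies with $w_j=\varepsilon/\max(\Gamma_j,\Gamma_{j+1})$. It gives $\limsup_kv_kN_k^2\le4\varepsilon B^2$ for every $\varepsilon>0$. Hence $v_k\to0$ and $\sqrt{v_k}N_k\to0$ almost surely.

By (2), $Z_k\to0$ for every noise sequence. This proves the claim for NIS, and Lemma 5 then proves it for NWIS. ∎

### A.3 Sharpness and Consequences

**Proof of Theorem 2.** Let $C_i\equiv C$. Statement 1 implies (P), and so implies statements 2 and 3 by Theorem 1.

Next consider a one-step problem with independent uniform $\pm1$ rewards and $\beta_i=\pi$. Here NIS and NWIS coincide, and the conditional variance is $1$. So each of statements 2 and 3 implies statement 4.

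It remains to suppose that statement 1 fails and $\sigma_i^2\ge s^2C$ for a constant $s>0$, and to show that $Z_k$ does not tend to zero almost surely.

*Case 1: $\ell_k\not\to0$.* By (4), $h_k$ is bounded away from zero along a subsequence. Since $|\zeta_{k,i}|\le\sqrt{h_k}$, Freedman's inequality gives $Z_k/\sqrt{h_k}$ exponential tails, uniformly in $k$. Thus $Z_k^2/h_k$ is uniformly integrable. Its mean is at least $s^2C$, so $Z_k$ does not tend to zero even in probability.

*Case 2: $\ell_k\to0$.* Let $n_p=1+\#\{i\ge k_0:\ell_i>2^{-p}\}$. Then
$$\sum_ie^{-\varepsilon/\ell_i}\le\sum_{p\ge1}n_pe^{-\varepsilon2^{p-1}} .$$
If $\log(n_p/n_{p-1})=o(2^p)$, then $\log n_p=o(2^p)$ and statement 1 holds. So there is an $\alpha>0$ such that $n_p\ge e^{\alpha2^p}n_{p-1}$ for infinitely many $p$. Take such a $p$, large.

There are $n_p-n_{p-1}$ times $k$ with $2^{-p}<\ell_{k+\delta}\le2^{1-p}$. The smallest of them tends to infinity with $p$. Cut them into consecutive groups of size $\delta d\,2^{p+1}$, dropping any remainder. The intervals spanned by the groups are disjoint.

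Discard each group whose interval contains an $i$ with $\ell_i>2^{1-p}$. The number of groups left is at least
$$\frac{n_p-n_{p-1}}{\delta d\,2^{p+1}}-1-n_{p-1}\ge e^{\alpha2^p/2}.$$

Consider a remaining group with first element $m$. Lemma 1 gives a member $k$ that satisfies (6) with $\eta=1/2$. Also, $g((m,k])\le C2^{1-p}$ and $v_k\ge2^{-p}$. Apply Lemma 2 with $t^2=\tau2^p$, where $\tau=\min\{\kappa/(2C),\alpha/4\}$. This gives
$$\Pr\big(|Z_k|\ge s\sqrt\tau/2\ \big|\ \mathcal F_m\big)\ge e^{-\alpha2^p/4}.$$

By conditioning on the groups in order, the probability that none of these events occurs is at most $\exp(-e^{\alpha2^p/4})$. Letting $p\to\infty$ shows that $\limsup_k|Z_k|\ge s\sqrt\tau/2$ almost surely. ∎

**Proof of Property 1.** For $k>k_0$, the Sherman–Morrison formula gives $V_{k-1}^{-1}-V_k^{-1}\succeq V_k^{-1}x_kx_k^\top V_k^{-1}$. Therefore
$$\ell_k^2\le|x_k|^2\,|V_k^{-1}x_k|^2\le|x_k|^2\operatorname{tr}(V_{k-1}^{-1}-V_k^{-1}).$$
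For bounded features the right side is summable. Now use $e^{-\varepsilon/\ell}\le2\ell^2/\varepsilon^2$. ∎

**Proof of Theorem 3.** For $k/2<i\le k$ we have $C_i\ge C_k/2$. Regularity then gives $W_k\succeq(c_0/2)C_kV_k$ for large $k$, which yields the matrix requirement. It also gives $\lambda_{\min}(V_k)\to\infty$, $L_k=O(\log k)$, and $g_k=O(C_k/k)$.

If $C_k=o(k/\log\log k)$, it follows that $\Gamma_j\log j\to0$. So (P) holds and Theorem 1 applies.

Conversely, suppose $C_k\ge\alpha k/\log\log k$ infinitely often, with $0<\alpha\le1$. Replace $C_k$ by $\min\{C_k,\,2k/\log\log(k+15)\}$. This preserves the supposition and both monotonicity properties, and can only remove instances. We may therefore assume $C_k/k\to0$.

*The instance.* Take one state, one step, two actions, and independent uniform $\pm1$ rewards. The policy $\pi$ always takes the first action, and $\beta_i$ takes it with probability $1/C_i$. Then $J_i(\pi)=0$, and the error is
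$$\sum_{i\le k}\rho_i(u^\top x_i)G_i .$$
Here $u=V_k^{-1}x_{k+\delta}$ for NIS. For NWIS, $u=\tilde V_k^{-1}x_{k+\delta}$ with $\tilde V_k=\sum_{i\le k}\rho_ix_ix_i^\top$. In both cases $u$ does not depend on the rewards.

*Typical blocks.* Let $k=2^b$ and $I_b=(k/2,k]$. Let $n_b$ count the $i\in I_b$ with $\rho_i>0$. Let $\mathcal E_b$ be the event that
$$\sum_{i\in I_b}\rho_ix_ix_i^\top\succeq\frac{c_0}2V_k,\qquad\tilde V_k\preceq8dV_k,\qquad n_b\le8k/C_k .$$

The last two requirements each fail with probability at most $1/8$, by Markov's inequality for $\operatorname{tr}(V_k^{-1}\tilde V_k)$ and for $n_b$. The first fails with probability $o(1)$, because
$$\mathbb E\Big\|V_k^{-1/2}\sum_{i\in I_b}(\rho_i-1)x_ix_i^\top V_k^{-1/2}\Big\|_F^2\le\sum_{i\in I_b}C_i\ell_i^2=O(C_k/k).$$
So $\Pr(\mathcal E_b)\ge1/2$ for large $b$.

On $\mathcal E_b$, (4) gives $\|u\|_{V_k}\ge1/(8d\sqrt k)$ for both forecasts. Regularity gives $|u^\top x_i|\le\|u\|_{V_k}\sqrt{2/(c_0k)}$ on $I_b$. Hence
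$$\sum_{i\in I_b}\rho_i|u^\top x_i|\ \ge\ \frac{\sum_{i\in I_b}\rho_i(u^\top x_i)^2}{\max_{i\in I_b}|u^\top x_i|}\ \ge\ \frac{(c_0/2)^{3/2}}{8d}=:c_1 .$$

*Large errors.* We align the signs of the largest terms, as in Montgomery-Smith (1990). Let $\tau=\alpha/16$. On $\mathcal E_b$, the $\lceil\tau n_b\rceil$ largest of the numbers $\rho_i|u^\top x_i|$, $i\in I_b$, sum to at least $\tau c_1$.

Condition on all actions and on all other rewards up to time $k$. The chosen terms all take the sign of the rest of the error with probability at least
$$p_b:=2^{-1-8\tau k/C_k},\qquad k=2^b.$$
In that case the error has absolute value at least $\tau c_1$.

The sequence $p_b$ is nonincreasing. Since $k/C_k$ is nondecreasing, our supposition gives $2^b/C_{2^b}\le\alpha^{-1}\log(b+1)$ for infinitely many $b$. For those $b$ we have $p_b\ge\frac12(b+1)^{-1/2}$. Thus $bp_b$ is unbounded, and $\sum_bp_b=\infty$.

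The ratio $\sum_{b\le n}p_b\mathbf 1_{\mathcal E_b}\big/\sum_{b\le n}p_b$ lies in $[0,1]$, and its mean has lower limit at least $1/2$. By the reverse Fatou lemma, $\sum_bp_b\mathbf 1_{\mathcal E_b}=\infty$ with probability at least $1/2$. On that event, Lévy's lemma, applied conditionally on the actions, gives an error of size at least $\tau c_1$ infinitely often. Neither forecast is consistent. ∎

**Proof of Corollary 1.** Take $C_k=|\mathcal A|^{T+1}k^a$, which satisfies (P) by the preceding proof. For a state-action prefix $\omega$ ending at step $t$, let $\pi(\omega)$ and $\beta_i(\omega)$ be the products of its action probabilities. Put
$$Y_i^\omega=\mathbf 1\{\text{episode }i\text{ begins with }\omega\}\,\gamma^tR_i^t/\beta_i(\omega).$$

Then $\hat J_i(\pi)=\sum_\omega\pi(\omega)Y_i^\omega$. Each $Y_i^\omega-\mathbb E[Y_i^\omega\mid\mathcal F_{i-1}]$ is a noise sequence that does not depend on $\pi$. The NIS error is therefore at most $\sum_\omega|Z_k^\omega|$, simultaneously for all policies. This finite sum tends to zero by the proof of Theorem 1.

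It follows that $\max_\pi J_k(\pi)-J_k(\pi_k)\to0$. Also $J_k(\pi_k)-J_k(\beta_k)\to0$, because the probability of exploring during episode $k$ tends to zero. ∎

### A.4 The Exact Rate

**Proof of Theorem 4.** Apply Lemma 4 with $w_j=(1+\eta)\log(j+2)$ and let $\eta\to0$. This gives
$$\limsup_kN_k/\sqrt{2\log L_k}\le\sigma_+ .$$
By (2), the upper bound holds for $Z_k$. By Lemma 5, the NWIS error differs from its $Z_k$ by $o(\sqrt{v_k\log L_k})$. It remains to prove the lower bound for $Z_k$, for an arbitrary noise sequence.

Fix a rational $s\in(0,B]$. Whenever $\sigma_i^2<s^2C_i$, replace $\xi_i$ by $s\sqrt{C_i}$ times an independent random sign. On $\{\sigma_->s\}$ this changes finitely many terms, and so changes $Z_k$ by $O(\sqrt{v_k})$. It is thus enough to prove the lower bound $s$ when $\sigma_i^2\ge s^2C_i$ always holds.

Fix $\eta\in(0,1/2]$ and put $K=\delta d/\eta\ge2$. Cut time into consecutive blocks $I_b=[m_b,m_{b+1})$ with
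$$K\le\sum_{k\in I_b}\ell_{k+\delta}\le K+1 .$$
Since $\ell_k\to0$, (5) shows that $L_k=O(b)$ on $I_b$, and that every sufficiently late epoch meets at most two blocks. Lemma 1 gives a $k_b\in I_b$ that satisfies (6) with $m=m_b$.

Let $t_b^2=2\log b/(1+\eta)$, and take $\kappa$ from Lemma 2. Call $b$ *bad* if $t_b^2g(I_b)>\kappa$. A bad $b$ satisfies $1/b\le e^{-\kappa/(2g(I_b))}$. Hence (P) gives $\sum_{b\text{ bad}}1/b<\infty$.

For every other large $b$, Lemma 2 gives
$$\Pr\big(|Z_{k_b}|\ge(1-\eta)s\,t_b\sqrt{v_{k_b}}\ \big|\ \mathcal F_{m_b}\big)\ge1/b .$$
These events are $\mathcal F_{m_{b+1}}$-measurable, and the lower bounds have infinite sum. By Lévy's lemma, infinitely many of them occur almost surely. Since $\log L_{k_b}\le\log b+O(1)$,
$$\limsup_k\frac{|Z_k|}{\sqrt{2v_k\log L_k}}\ge\frac{(1-\eta)s}{\sqrt{1+\eta}} .$$
Letting $\eta\to0$ proves the lower bound.

For a constant schedule $C$ with $\sigma_i\to\sigma$, we have $v_k=Ch_k$ and $\sigma_\pm=\sigma/\sqrt C$. Since $\log L_k\sim\log\log\det V_k$, the final statement follows. ∎
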